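# Berkson regression with no support or decay restriction on the regression function: generic optimal rates under piecewise smooth bounded errors, and an arithmetic criterion for identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonparametric Berkson regression with a known error density whose Fourier transform may have zeros, assuming nothing about the support or the decay of the regression function. For bounded errors, the conditional mean of the response then never determines the regression function, so we use the conditional distribution. Suppose that the error density is piecewise smooth and positive on an interval, with its strongest singularity attained at both endpoints; that the design interval is more than twice as long; and that the response noise is independent and centred, with bounded variance and unknown law. Then one estimator attains the classical deconvolution rate locally uniformly on an open dense subset of a Sobolev ball, and no estimator does better on any neighbourhood. For uniform errors and a non-integer ratio of the two lengths, we determine exactly where this rate is attainable. We also treat designs covering the real line, with a known noise law whose characteristic function has no zeros and an error transform with $O(R)$ zeros in $[-R,R]$. There, identifiability over Lipschitz functions fails if and only if, for some $\omega>0$ and $q\ge2$, the error transform vanishes at $k\omega$ for all integers $k$ coprime to $q$.

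**Keywords:** Berkson regression; bounded design; deconvolution; Fourier-oscillating errors; identifiability; optimal convergence rates.

**MSC:** 62G08; 62G20; 42A38.

## 1. Introduction

In the model of Berkson (1950) one observes i.i.d. pairs $(X_j,Y_j)$, $j=1,\dots,n$, with

$$Y_j=f(X_j+U_j)+\eta_j . \tag{1}$$

The design point $X_j$, the error $U_j$ and the noise $\eta_j$ are independent, and $U_j$ has a known density $g$. The goal is to estimate $f$. The usual nonparametric approach starts from $E(Y_1\mid X_1=x)=Tf(x)$, where

$$Tu(x)=\int u(x+s)g(s)\,ds, \tag{2}$$

and inverts $T$ by dividing by the Fourier transform $g^{ft}$. If $f$ has smoothness $\beta$ and $|g^{ft}(t)|$ decays like $|t|^{-\nu}$, the benchmark for the squared error is the classical deconvolution rate (Fan (1991)),

$$r_n=n^{-2\beta/(2\beta+2\nu+1)} . \tag{3}$$

Many bounded errors, the uniform among them, have transforms with real zeros. These have been overcome by restricting the tails of the target. Delaigle, Hall & Qiu (2006) obtain (3) for compactly supported $f$ when certain Fourier coefficients of $g$ are bounded below. Meister (2007) removes the latter condition, at the price of a logarithm, for *Fourier-oscillating* densities, where $|g^{ft}(t)|\asymp|\sin(\pi t/\lambda)|^\mu|t|^{-\nu}$ for large $|t|$. Delaigle & Meister (2011) show that such zeros do not affect the rate if the support of the target has a finite left endpoint. In density deconvolution, Belomestny & Goldenshluger (2021) and Goldenshluger & Kim (2021) replace support conditions by moment and tail conditions.

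Such restrictions suit densities, but a dose-response curve does not vanish near the ends of the range of doses. Meister (2010) avoids them for normal errors by analytic continuation. Proksch, Bissantz & Holzmann (2020) use a design which exhausts the real line and a transform without zeros. For bounded errors, no method based on $Tf$ can succeed. Indeed, $g^{ft}$ is then entire of exponential type and has a complex zero $z$ by Hadamard's theorem. So $T$ annihilates $\operatorname{Re}e^{izw}$, and any multiple of this function can be added to $f$.

However, (1) contains more information than $Tf$. Apart from the noise, the data describe $T(\Phi\circ f)$ for every function $\Phi$. Two conditional moments were used in parametric Berkson models by Wang (2004). The whole conditional law was used by Schennach (2013), who proves identifiability and consistency for unknown $g$, given an instrument, a one-to-one $f$ and a transform without zeros.

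We show that this nonlinear information can replace support and decay restrictions altogether. Section 2 constructs an estimator for a bounded design and the piecewise smooth errors (4). Section 3 shows that it attains (3), on the whole range of $X_j+U_j$, around every function in a dense set which includes all strictly monotone and all strictly convex members of the smoothness class. It also gives the matching lower bound and an exact criterion for uniform errors. Section 4 turns to designs on the whole line and a known noise law. For a class which includes all compactly supported and all Fourier-oscillating densities, it determines which zero sets destroy the identifiability of Lipschitz functions. All proofs are in Section 5.

## 2. Methodology

We shift and scale so that the error lies in $[0,1]$. We assume that $g$ is positive almost everywhere on $[0,1]$ and that, for an integer $\nu\ge1$, in the sense of distributions on $\mathbb R$,

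$$(-1)^\nu g^{(\nu)}=\gamma=\sum_{s\in S}\gamma_s\delta_s+\rho(s)\,ds . \tag{4}$$

Here $S$ is finite, $\{0,1\}\subseteq S\subset[0,1]$, all $\gamma_s\neq0$, $\rho\in L_1([0,1])$, and $\delta_s$ is the unit mass at $s$. Then $|g^{ft}(t)|=O(|t|^{-\nu})$, and no condition is placed on the zeros. Up to scaling, the class contains the $\nu$-fold self-convolved uniform densities, the truncated normal and Laplace densities, and the densities proportional to $[s(1-s)]^{\nu-1}$. It is closed under convolution.

The design lives on $I=[0,\ell]$, so $X_j+U_j$ ranges over $K=[0,\ell+1]$. The design density $f_X$ and the noise law are unknown, subject to

$$\ell>2,\qquad C_2^{-1}\le f_X\le C_2\ \text{ on } I,\qquad E\eta_1=0,\qquad E\eta_1^2\le\sigma^2 . \tag{5}$$

For $\beta>1/2$, let $\mathcal F$ be the set of real functions with Sobolev norm $\|f\|_{H^\beta(K)}\le C_1$. It is compact in $C(K)$, and we put $B=\sup_{f\in\mathcal F}\|f\|_\infty$. We write $\|\cdot\|$ for the $L_2$-norm on $I$ or $K$, $\|\cdot\|_\nu$ for the norm of $H^\nu(I)$, and $C$ for a generic constant.

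By (4), $T$ is bounded from $H^a(K)$ to $H^{a+\nu}(I)$ for all $a\geq0$, and $(Tu)^{(\nu)}=Du$. This operator and its leading part are

$$Du(x)=\int u(x+s)\,\gamma(ds),\qquad D_0u(x)=\sum_{s\in S}\gamma_su(x+s).$$

Uniform errors, for which $Du(x)=u(x+1)-u(x)$, show the idea. The derivatives of $E(Y_1\mid X_1=x)$ and $E(Y_1^2\mid X_1=x)$ are $f(x+1)-f(x)$ and $f(x+1)^2-f(x)^2$. They determine both $f(x)$ and $f(x+1)$ wherever these values differ.

In general we use characteristic functions instead of moments. Let $\phi(\tau)=Ee^{i\tau\eta_1}$, $A_\tau f=T(e^{i\tau f})$ and $J=[0,1/(B+\sigma)]$. For $\tau\in J$ and $f\in\mathcal F$ we have $|\phi(\tau)|\ge1/2$ and $\operatorname{Re}A_\tau f\ge1/2$. Moreover,

$$h(x):=E(Y_1\mid X_1=x)=Tf(x),\qquad h_\tau(x):=E(e^{i\tau Y_1}\mid X_1=x)=\phi(\tau)A_\tau f(x). \tag{6}$$

Put $\alpha=\beta+\nu$ and divide $I$ into $\lceil n^{1/(2\alpha+1)}\rceil$ equal cells. On a cell $W$, let $p$ be the vector of Legendre polynomials of degree at most $\lfloor\alpha\rfloor$, orthonormal in $L_2(W)$. Let $\hat G=n^{-1}\sum_j1_W(X_j)p(X_j)p(X_j)^\top$. If the smallest eigenvalue of $\hat G$ is at least $1/(2C_2)$, define $\hat h$ and $\hat h_\tau$ on $W$ as the least squares fits of $Y_j$ and $e^{i\tau Y_j}$ by these polynomials. Otherwise set them to zero on $W$. Our estimator $\hat f$ is a measurable minimiser, over $\tilde f\in\mathcal F$, of the continuous function

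$$M(\tilde f)=\|\hat h-T\tilde f\|^2+\int_J\ \min_{c\in\mathbb C,\,|c|\le1}\|\hat h_\tau-cA_\tau\tilde f\|^2\,d\tau . \tag{7}$$

The inner minimum removes the unknown noise law.

We now describe the functions near which $\hat f$ works. A *chain* is a sequence $w_0<\dots<w_m$ in $K$ with $w_0\le1$ and $w_m\ge\ell$, whose increments lie in $\Sigma=(S\cup(1-S))\setminus\{0\}$. As $\ell>2$, a chain has at least three points. We call $f\in\mathcal F$ *regular* if it is constant along no chain and at least one of the following holds:

- (a) $f$ is strictly monotone;
- (b) for every $s>0$, the function $w\mapsto f(w+s)-f(w)$ takes no value on a set of positive measure;
- (c) $g$ is the uniform density.

Strictly monotone, strictly convex and strictly concave members of $\mathcal F$ are regular for every $g$ satisfying (4).

Let $\Pi_{\tau,f}$ be the orthogonal projection in $H^\nu(I)$ onto the orthogonal complement of $A_\tau f$. Define

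$$d(f,\tilde f)^2=\|T(f-\tilde f)\|_\nu^2+\int_J\|\Pi_{\tau,\tilde f}A_\tau f\|_\nu^2\,d\tau ,$$

$$\mathcal N(f_0,\varepsilon)=\{f\in\mathcal F:\|f-f_0\|_\infty<\varepsilon\}.$$

The analysis rests on the following inequality. It loses only the $\nu$ derivatives that would be lost if $g^{ft}$ had no zeros.

**Lemma 1.** *Assume (4) and $\ell>2$, and let $f_0\in\mathcal F$ be regular. There are $\varepsilon>0$ and $C$ such that*

$$\|f-\tilde f\|\le C\,d(f,\tilde f)\qquad\text{for all } f\in\mathcal N(f_0,\varepsilon),\ \tilde f\in\mathcal F .$$

The competitor $\tilde f$ ranges over all of $\mathcal F$. This is why the estimator needs no information about $f_0$.

## 3. Bounded designs

**Theorem 1.** *Assume (4) and (5), and let $\hat f$ minimise (7).*

*(i) For every regular $f_0\in\mathcal F$ there is $\varepsilon>0$ such that*

$$\sup_{f\in\mathcal N(f_0,\varepsilon)}E\|\hat f-f\|^2_{L_2(K)}=O\big(n^{-2\beta/(2\beta+2\nu+1)}\big),$$

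*uniformly over the design densities and noise laws satisfying (5).*

*(ii) The regular functions are dense in $\mathcal F$ in the $H^\beta$-norm. Hence the union of the neighbourhoods in (i) is open and dense in $\mathcal F$, both in this norm and in the supremum norm.*

There is no logarithmic loss, and the loss includes the part of $K$ outside the design interval. The radius $\varepsilon$ and the implied constant depend on $f_0$. The estimator uses $\beta$, $C_1$, $C_2$ and $\sigma$; we do not address adaptation or the computation of the minimiser.

Since the conditional law is more informative than the conditional mean, one might hope for a faster rate than (3). The next theorem excludes this.

**Theorem 2.** *Assume (4), fix a design as in (5), and let $\eta_1\sim N(0,\sigma^2)$. For every $f_0\in\mathcal F$ and $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\check f}\sup_{f\in\mathcal N(f_0,\varepsilon)}E\|\check f-f\|^2_{L_2(K)}>0,$$

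*where the infimum is over all estimators.*

For uniform errors, the chains are the progressions with step one which cross $K$, and our condition is sharp.

**Theorem 3.** *In the setting of Theorem 2, let $g$ be uniform, let $\ell$ not be an integer, and let $f_0\in\mathcal F$.*

*(i) If $f_0$ is constant along no chain, the minimax risk over $\mathcal N(f_0,\varepsilon)$ has exact order $n^{-2\beta/(2\beta+3)}$ for all small $\varepsilon>0$.*

*(ii) If $f_0$ is constant along some chain, then for every $\varepsilon>0$ this risk is at least a positive multiple of $n^{-2\beta/(2\beta+4)}$.*

## 4. Designs on the whole line

We now ask for which errors no exceptional functions exist at all. Conditions (4) and (5) are dropped in this section. Let $Z$ be the set of real zeros of $g^{ft}$, and assume

$$\#\big(Z\cap[-R,R]\big)=O(R),\qquad R\to\infty . \tag{8}$$

This holds for all Fourier-oscillating densities and, by Jensen's formula, for all compactly supported ones.

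**Theorem 4.** *In model (1), let $f_X>0$ on $\mathbb R$, let the noise law be known with a characteristic function having no zeros, and let $g$ satisfy (8). The following are equivalent.*

*(i) Two different Lipschitz functions on $\mathbb R$ yield the same law of $(X_1,Y_1)$.*

*(ii) Two different periodic $C^\infty$-functions yield the same law of $(X_1,Y_1)$.*

*(iii) There are $\omega>0$ and an integer $q\ge2$ such that $g^{ft}(k\omega)=0$ for every integer $k$ coprime to $q$.*

The conditional mean fails to identify $f$ as soon as $Z$ is non-empty. The conditional law fails only when $Z$ has this arithmetic structure. We give three examples.

Every Fourier-oscillating density satisfies (iii), with $q=2$ and $\omega$ a large multiple of $\lambda$. The functions in (ii) can be multiplied by a small constant and translated so that they lie in $\mathcal F$ and differ on $K$. Hence, for self-convolved uniform errors, some exceptional set in Theorem 1 is unavoidable.

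The Epanechnikov density has $g^{ft}(t)=3(\sin t-t\cos t)/t^3$, with infinitely many zeros. Along an infinite arithmetic progression of zeros, $\cos t$ would tend to zero without vanishing, which an almost periodic sequence cannot do. So every Lipschitz function is identified.

Finally, a progression of zeros is not enough for (iii). Take the mixture of three Laplace densities with $g^{ft}(t)$ proportional to $(\cos t+\cos(\pi/5))/(1+t^2)$. Its zeros are the points $2\pi j/5$ with $j\equiv\pm2 \pmod 5$. For each $q$ there is some $k\equiv2\pmod5$ coprime to $q$, and then $\omega$ and $k\omega$ cannot both be zeros. The model is again identifiable.

The proof applies tools from the theory of translational tilings to the level sets of $f$; see Lagarias & Wang (1996) and Kolountzakis & Lagarias (1996). In particular, the use of Meyer's theorem follows the latter paper.

## 5. Proofs

Lemma 1 is proved by the compactness-uniqueness method of partial differential equations. Lemma 2 supplies uniqueness, and Lemma 3 controls high frequencies through a defect measure. Both assume (4) and $\ell>2$.

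**Lemma 2.** *Let $f\in\mathcal F$ be regular.*

*(i) If $\tilde f\in\mathcal F$ and $d(f,\tilde f)=0$, then $\tilde f=f$.*

*(ii) If $u\in L_2(K)$, $Tu=0$ and $\Pi_{\tau,f}T(ue^{i\tau f})=0$ for all $\tau\in J$, then $u=0$.*

**Proof of Lemma 2:** For $x\in I$ define the compactly supported measures

$$P_x=\int\delta_{f(x+s)}\,g(s)\,ds,\qquad \pi_x=\int\delta_{f(x+s)}\,\gamma(ds),\qquad Q_x=\sum_{s\in S}\gamma_s\delta_{f(x+s)},$$

and likewise $\tilde P_x,\tilde\pi_x,\tilde Q_x$ for $\tilde f$. Their Fourier transforms at $\tau$ are the values at $x$ of $Te^{i\tau f}$, $De^{i\tau f}$ and $D_0e^{i\tau f}$.

Transforms of compactly supported measures are entire. So they are determined by their values at the rational points of $J$, and a convolution of two non-zero such measures is non-zero. We also use that the atomic part of a convolution is the convolution of the atomic parts.

In cases (a) and (b), every level set $E$ of $f$ is a null set. In case (b) this holds because otherwise $E\cap(E-s)$ would have positive measure for small $s$. Then $P_x$ has no atoms, and $Q_x$ is the atomic part of $\pi_x$. In case (b), for every countable $\Gamma\subset\mathbb R$ and all real $s\ne s'$,

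$$f(x+s)-f(x+s')\notin\Gamma\quad\text{for almost every $x$ at which this is defined.} \tag{9}$$

In particular, $Q_x\ne0$ for almost every $x$.

*Part (i).* We have $Tf=T\tilde f$ and $A_\tau f=c(\tau)A_\tau\tilde f$ for $\tau\in J$, with scalars $c(\tau)$. Differentiating $\nu$ times gives $De^{i\tau f}=c(\tau)De^{i\tau\tilde f}$. Eliminating $c(\tau)$, we find for all $x,z\in I$ that

$$P_x*\tilde P_z=P_z*\tilde P_x,\qquad \pi_x*\tilde P_z=P_z*\tilde\pi_x,\qquad \pi_x*\tilde\pi_z=\pi_z*\tilde\pi_x . \tag{10}$$

In cases (a) and (b) it suffices to show that $\tilde f-f$ is constant, since $T(\tilde f-f)=0$.

*Case (a).* Let $f$ be increasing; the other case is symmetric. The support of $\tilde P_x$ is $\tilde f([x,x+1])$. Comparing the endpoints of the supports in the first identity of (10), we get constants $a_0,a_1$ with

$$\max_{[x,x+1]}\tilde f=f(x+1)+a_1,\qquad \min_{[x,x+1]}\tilde f=f(x)+a_0 .$$

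Both expressions increase strictly in $x$. So for $x>0$ the maximum is attained at $x+1$, since any other point of $[x,x+1]$ also lies in an earlier window. Likewise, for $x<\ell$ the minimum is attained at $x$. Hence $\tilde f-f$ is constant on each of the overlapping intervals $(1,\ell+1]$ and $[0,\ell)$.

*Case (b).* The right side of the second identity in (10) has no atoms. Choosing $x$ with $Q_x\ne0$, we see that no $\tilde P_z$ has an atom. As $g>0$ almost everywhere on $[0,1]$, the level sets of $\tilde f$ are null sets. The atomic parts of the third identity then give

$$Q_x*\tilde Q_z=Q_z*\tilde Q_x . \tag{11}$$

Fix $z$ with $Q_z\neq0$. We claim that $\tilde Q_z\ne0$. Otherwise (11) gives $\tilde Q_x=0$ for all $x$, that is, $D_0e^{i\tau\tilde f}=0$ on $I$. As $D_0$ and $D$ commute,

$$D_0De^{i\tau f}=c(\tau)\,DD_0e^{i\tau\tilde f}=0\quad\text{on }[0,\ell-1].$$

Thus $\sum_s\gamma_s\pi_{x+s}=0$, and the atomic part $\sum_{s,s'}\gamma_s\gamma_{s'}\delta_{f(x+s+s')}$ vanishes. But by (9) its mass at $f(x)$ is $\gamma_0^2\ne0$ for almost every $x$. This proves the claim.

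Let $\Gamma$ be the countable additive group generated by the atoms of $Q_z$ and $\tilde Q_z$. For almost every $x$, the numbers $f(x+s)$, $s\in S$, lie in distinct cosets of $\Gamma$. The left side of (11) is non-zero on each of these cosets. So each of them contains at least one of the $|S|$ numbers $\tilde f(x+s')$, and hence exactly one. On the coset of $f(x+s)$, (11) reads

$$\gamma_s\,\delta_{f(x+s)}*\tilde Q_z=\gamma_{s'}\,\delta_{\tilde f(x+s')}*Q_z .$$

Comparing the rightmost atoms gives $\tilde f(x+s')=f(x+s)+a$, with $a$ independent of $x$ and $s$. Therefore, for almost every $x\in I$,

$$\big(\tilde f(x+s)-a\big)_{s\in S}\ \text{ is a permutation of }\ \big(f(x+s)\big)_{s\in S}. \tag{12}$$

Apply (12) with $x=w$ and with $x=w-1$. For almost every $w\in[1,\ell]$, the number $\tilde f(w)-a$ lies in both $f(w+S)$ and $f(w-1+S)$. Since $S\cap(S-1)=\{0\}$, (9) forces it to equal $f(w)$.

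So the continuous function $v=\tilde f-f-a$ vanishes on $[1,\ell]$, an interval of length greater than one. By (12) and continuity, $\sum_{s\in S}v(x+s)=0$ for all $x\in I$. Solving this equation for $v(x+1)$ or for $v(x)$ extends any interval of zeros of length at least one, on either side, by the smallest gap in $S$. Hence $v=0$ on $K$.

*Case (c).* As $Tf=T\tilde f$, we have $c(\tau)=A_\tau f(0)/A_\tau\tilde f(0)=1+O(\tau^2)$. Since $D$ annihilates constants, $De^{i\tau f}-De^{i\tau\tilde f}=O(\tau^3)$. So $v=\tilde f-f$ satisfies $Dv=0$ and $0=D(\tilde f^2-f^2)=2v\,Df$. For $w\in K$, the set $(w+\mathbb Z)\cap K$ is a chain along which $v$ is constant and $f$ is not. Hence $v(w)=0$.

*Part (ii).* Now $T(ue^{i\tau f})=\chi(\tau)A_\tau f$ with scalars $\chi(\tau)$. So $D(ue^{i\tau f})=\chi(\tau)De^{i\tau f}$ almost everywhere.

In case (c), $Tu=0$ gives $\chi(\tau)=O(\tau)$, whence $D(ue^{i\tau f})=O(\tau^2)$. Thus $Du=0$ and $0=D(uf)=u\,Df$ almost everywhere. We conclude as before.

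In cases (a) and (b), the measure $\kappa_x=\int u(x+s)\delta_{f(x+s)}\gamma(ds)$ is finite for almost every $x$, by Fubini's theorem. Its atomic part is $V_x=\sum_s\gamma_su(x+s)\delta_{f(x+s)}$. Eliminating $\chi(\tau)$ at rational $\tau$ gives $\kappa_x*\pi_z=\kappa_z*\pi_x$ for all $x,z$ outside a null set. Therefore

$$V_x*Q_z=V_z*Q_x .$$

In case (a), compare the masses at $f(x)+f(z)$ and at $f(x+1)+f(z+1)$. This gives $u(x)=u(z)$ and $u(x+1)=u(z+1)$.

In case (b), fix such a $z$ with $Q_z\ne0$, and let $\Gamma$ be the group generated by $f(z+S)$. Restricting to the coset of $f(x+s)$ gives $u(x+s)Q_z=V_z$ for almost every $x$ and every $s\in S$.

In both cases $u$ is almost everywhere constant on $I$ and on $I+1$, hence on $K$. As $Tu=0$, the constant is zero. ∎

**Lemma 3.** *Let $f\in\mathcal F$ be constant along no chain. There is no sequence $(u_k)$ in $L_2(K)$ with $\|u_k\|=1$ and $\int_J\tau^2\|D_0(u_ke^{i\tau f})\|^2d\tau\to0$.*

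**Proof of Lemma 3:** Suppose that there is one. The functions $\tau\mapsto\|D_0(u_ke^{i\tau f})\|$ are uniformly Lipschitz, so they tend to zero at every $\tau\in J$. The exponentials $y\mapsto e^{i\tau y}$, $\tau\in J$, span a dense subspace of $C([-B,B])$, because a measure annihilating them has Fourier transform zero. Hence

$$\|D_0(u_k\,\Phi\circ f)\|\to0\qquad\text{for every continuous }\Phi . \tag{13}$$

Along a subsequence, the measures $|u_k(w)|^2dw$ converge weakly to a probability measure $\xi$ on $K$. Let $w\in\operatorname{supp}\xi$ with $w<\ell$. We claim that there is $s\in S\setminus\{0\}$ with $w+s\in\operatorname{supp}\xi$ and $f(w+s)=f(w)$.

Suppose not. Choose $\Phi$ equal to one near $f(w)$, and equal to zero near those values $f(w+s)$ which differ from $f(w)$. Take a small interval $W\subset I$ which contains $w$ and is open in $K$. Then $\Phi\circ f=1$ on $W$. For each $s\in S\setminus\{0\}$, either $\Phi\circ f=0$ on $W+s$, or the closure of $W+s$ is $\xi$-null. In both cases $\|u_k\,\Phi\circ f\|_{L_2(W+s)}\to0$. As $\gamma_0\ne0$, (13) yields $\|u_k\|_{L_2(W)}\to0$. This contradicts $\xi(W)>0$.

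In the same way, $\gamma_1\ne0$ shows that each $w\in\operatorname{supp}\xi$ with $w>1$ has a point $w-(1-s)\in\operatorname{supp}\xi$, $s\in S\setminus\{1\}$, with the same value of $f$. Start at any point of $\operatorname{supp}\xi$ and step in both directions. After finitely many steps we have a chain along which $f$ is constant, a contradiction. ∎

**Proof of Lemma 1:** If the lemma fails, there are $f_k,\tilde f_k\in\mathcal F$ such that $f_k\to f_0$ uniformly, $e_k=\|f_k-\tilde f_k\|>0$, and $d(f_k,\tilde f_k)/e_k\to0$. By compactness we may assume that $\tilde f_k$ converges uniformly to some $\tilde f\in\mathcal F$.

The map $(\tau,f)\mapsto A_\tau f$ is continuous from $J\times\mathcal F$, with the supremum norm on $\mathcal F$, to $H^\nu(I)$. Its values are bounded away from zero. So $\Pi_{\tau,f}$ is continuous in operator norm, and $d$ is continuous. Hence $d(f_0,\tilde f)=0$, and $\tilde f=f_0$ by Lemma 2(i).

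Put $u_k=(f_k-\tilde f_k)/e_k$. Then

$$e^{i\tau f_k}-e^{i\tau\tilde f_k}=i\tau e_ku_k\,\big(e^{i\tau f_0}+o(1)\big),$$

with the $o(1)$ uniform on $J\times K$. Since $\Pi_{\tau,\tilde f_k}A_\tau\tilde f_k=0$, we obtain

$$\|Tu_k\|_\nu^2+\int_J\tau^2\,\|\Pi_{\tau,f_0}T(u_ke^{i\tau f_0})\|_\nu^2\,d\tau\to0 . \tag{14}$$

The left side is a continuous non-negative quadratic form in $u_k$, so it is weakly lower semicontinuous. Thus every weak limit point of $(u_k)$ satisfies the hypotheses of Lemma 2(ii). It follows that $u_k\to0$ weakly.

The operator $\mathrm{Id}-\Pi_{\tau,f_0}$ has rank one. The operator $D-D_0:L_2(K)\to L_2(I)$ is compact, since approximating $\rho$ in $L_1$ by bounded functions makes it a norm limit of Hilbert-Schmidt operators. Therefore, for each $\tau$,

$$\|D_0(u_ke^{i\tau f_0})\|\le C\,\|\Pi_{\tau,f_0}T(u_ke^{i\tau f_0})\|_\nu+o(1),$$

where the $o(1)$ term is bounded uniformly in $\tau$ and $k$. By (14) and dominated convergence, $(u_k)$ is a sequence of the kind excluded by Lemma 3. ∎

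**Proof of Theorem 1:** (i) As $H^\beta(K)$ is an algebra, the functions $Tf$ and $A_\tau f$ are bounded in $H^\alpha(I)$, uniformly in $f\in\mathcal F$ and $\tau\in J$.

We first bound the error of the least squares fits. Let $R_j$ be $Y_j$ or $e^{i\tau Y_j}$, with regression function $m$ and fit $\hat m$. Consider a cell $W$ of length $b$, and let $m_W$ be the $L_2(W)$-projection of $m$ onto the polynomials used. Then $|p|^2\le C/b$, $|m_W|\le C$, and the eigenvalues of $E\hat G$ are at least $1/C_2$.

The entries of $\hat G$ have variance at most $C/(nb)$. By Chebyshev's inequality, the fit is set to zero with probability at most $C/(nb)$. This event contributes at most $C/n$ to the risk on $W$. On its complement,

$$\|\hat m-m_W\|^2_{L_2(W)}\le4C_2^2\,\Big|\frac1n\sum_j1_W(X_j)\,p(X_j)\big(R_j-m_W(X_j)\big)\Big|^2 .$$

By Bessel's inequality, the mean of this average has squared norm at most $C\|m-m_W\|^2_{L_2(W)}$. Its total variance is at most $C/n$. The standard bound for piecewise polynomial approximation in $H^\alpha$ gives $\sum_W\|m-m_W\|^2_{L_2(W)}\le Cb^{2\alpha}$. Summing over the cells, we see that

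$$\Delta=\|\hat h-h\|^2+\int_J\|\hat h_\tau-h_\tau\|^2d\tau\quad\text{satisfies}\quad E\Delta\le Cn^{-2\alpha/(2\alpha+1)} .$$

By (6), $M(\hat f)\le M(f)\le\Delta$. Let $\hat c(\tau)$ attain the inner minimum in $M(\hat f)$. Since $|\phi|\ge1/2$ on $J$,

$$\|Tf-T\hat f\|^2+\int_J\Big\|A_\tau f-\frac{\hat c(\tau)}{\phi(\tau)}A_\tau\hat f\Big\|^2d\tau\le16\Delta .$$

The functions inside these norms are bounded in $H^\alpha(I)$. The interpolation inequality $\|v\|_\nu\le C\|v\|^{\beta/\alpha}\|v\|_{H^\alpha}^{\nu/\alpha}$ and Jensen's inequality give $d(f,\hat f)^2\le C\Delta^{\beta/\alpha}$. By Lemma 1, for $f\in\mathcal N(f_0,\varepsilon)$,

$$E\|\hat f-f\|^2\le C(E\Delta)^{\beta/\alpha}\le Cr_n .$$

(ii) The polynomials of norm less than $C_1$ are dense in $\mathcal F$. Given such a polynomial $f_*$, put $f(w)=f_*(w)+a_1w+a_2w^2$. If $f$ is constant along a chain, then

$$f(w)=f(w+s)=f(w+s+s')$$

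for some $w$ and some $s,s'\in\Sigma$. For fixed $s,s'$, these two linear equations have a non-zero Vandermonde determinant. They determine $(a_1,a_2)$ as a smooth function of $w$. So the excluded pairs $(a_1,a_2)$ lie on finitely many smooth curves.

Moreover, for all but at most one value of $a_2$, the polynomial $f$ has degree at least two and so satisfies (b). Hence $f$ is regular for almost all small $(a_1,a_2)$. ∎

**Proof of Theorem 2:** The perturbations must be hard to detect in every nonlinear function of $f$. We achieve this with the Prouhet-Thue-Morse signs $t_j=\pm1$, defined by

$$\prod_{k=0}^{2\nu-1}\big(1-z^{2^k}\big)=\sum_{j=0}^{4^\nu-1}t_jz^j .$$

The product vanishes to order $2\nu$ at $z=1$, so $\sum_jt_jj^k=0$ for $0\le k<2\nu$. Take a non-zero $\psi_0\in C_c^\infty((0,1))$ with $|\psi_0|\le1$, and put $\psi(z)=\sum_jt_j\psi_0(4^\nu z-j)$. For every odd continuous function $F$ we have $F(\psi(z))=\sum_jt_jF(\psi_0(4^\nu z-j))$. Hence

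$$\int z^kF(\psi(z))\,dz=0,\qquad 0\le k<2\nu . \tag{15}$$

For an interval $W=[w',w'+b]\subset K$, write $\psi_W(w)=\psi((w-w')/b)$.

Choose a polynomial $f_*\in\mathcal N(f_0,\varepsilon/2)$ with $H^\beta$-norm less than $C_1$. Let $\varphi$ be the $N(0,\sigma^2)$-density, and put

$$F_y(w,v)=\varphi\big(y-f_*(w)-v\big)-\varphi\big(y-f_*(w)+v\big).$$

This function is odd in $v$. For $|v|\le1$ and $k\le\nu+1$ it satisfies

$$|\partial_w^kF_y(w,v)|\le C|v|\,\Omega(y),\qquad \Omega(y)=e^{-y^2/(2\sigma^2)+C|y|}.$$

Fix $w_*\in W$ and $0<a\le1$, and split

$$F_y\big(w,a\psi_W(w)\big)=G_{y,W}(w)+H_{y,W}(w),\qquad G_{y,W}(w)=F_y\big(w_*,a\psi_W(w)\big).$$

We claim that

$$\|TG_{y,W}\|\le Cab^{\nu+1/2}\,\Omega(y),\qquad \|TH_{y,W}\|\le Cab^{\nu+3/2}\,\Omega(y). \tag{16}$$

Suppose that $u$ is supported in $W$ and orthogonal to the polynomials of degree less than $\nu$. Then $u=V^{(\nu)}$, where $V$ is supported in $W$ and $\|V\|_\infty\le b^\nu\|u\|_\infty$. So $\|Tu\|=\|DV\|\le Cb^{\nu+1/2}\|u\|_\infty$.

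Now expand $F_y$ in its first argument around $w_*$, up to order $\nu$. The term of order $k\le\nu$ is bounded by $Cab^k\Omega(y)$, and by (15) it has the required orthogonality. The remainder is supported in $W$ and bounded by $Cab^{\nu+1}\Omega(y)$. Since $G_{y,W}$ is the term of order zero, (16) follows.

Divide $K$ into $N\asymp n^{1/(2\beta+2\nu+1)}$ cells $W_k$ of length $b$. Put $a=\kappa b^\beta$ and

$$f_\theta=f_*+a\sum_{k=1}^N\theta_k\psi_{W_k},\qquad\theta\in\{-1,1\}^N .$$

By interpolation between integer orders, $\|f_\theta-f_*\|_{H^\beta}\le C\kappa$. So $f_\theta\in\mathcal N(f_0,\varepsilon)$ for a small constant $\kappa>0$.

The conditional density of $Y_1$ given $X_1=x$ is $T[\varphi(y-f_\theta)](x)$, which is at least $C^{-1}e^{-y^2/(2\sigma^2)-C|y|}$. Changing the sign of $\theta_k$ changes it by $\pm T(G_{y,W_k}+H_{y,W_k})(x)$. By (16), the $\chi^2$-distance between the two laws of $(X_1,Y_1)$ is at most $Ca^2b^{2\nu+1}\le C\kappa^2/n$.

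Assouad's lemma (Tsybakov (2009), Section 2.7) now bounds the minimax risk below by a positive multiple of $Na^2b\asymp r_n$. ∎

**Proof of Theorem 3:** Part (i) follows from Theorems 1 and 2, because (c) holds.

For (ii), let $f_0$ be constant along the chain $w_k=w_0+k$, $k=0,\dots,m$. We use the notation of the previous proof, with $\nu=1$. The polynomial $f_*$ can be chosen constant along this chain. To see this, approximate $(1-\kappa')f_0$ in $H^\beta$ by polynomials, for a small $\kappa'>0$, and correct the values at the $w_k$ by Lagrange interpolation.

Let $b=n^{-1/(2\beta+4)}$. If $w_0<1$ and $w_m<\ell+1$, put $W=[w_0,w_0+b]$. Otherwise $w_0>0$ and $w_m>\ell$, because $\ell$ is not an integer, and we put $W=[w_0-b,w_0]$. For large $n$, the intervals $W+k$, $k=0,\dots,m$, lie in $K$, and no other integer translate of $W$ meets the interior of $K$. Define

$$f_\pm=f_*\pm a\sum_{k=0}^m\psi_{W+k},\qquad a=\kappa b^{\beta-1/2}.$$

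Again $\|f_\pm-f_*\|_{H^\beta}\le C\kappa$, so both functions lie in $\mathcal N(f_0,\varepsilon)$ for small $\kappa$.

On $W+k$ take $w_*=w_k$. As the values $f_*(w_k)$ agree, $\sum_kG_{y,W+k}$ is the restriction to $K$ of a function with period one. By (15) it has mean zero over a period, so $T$ annihilates it. Only the terms $H_{y,W+k}$ remain, and (16) bounds the $\chi^2$-distance by $Ca^2b^5=C\kappa^2/n$.

Since $\|f_+-f_-\|^2\asymp a^2b\asymp b^{2\beta}$, the two-point bound (Tsybakov (2009), Section 2.4) gives the result. ∎

**Proof of Theorem 4:** We use two known results.

*Meyer (1970) and Rosenthal (1966); for both statements see Kolountzakis (2000), Section 3.* Let $\mu=\sum_{w\in\Lambda}m_w\delta_w$ be a tempered distribution, where $\Lambda\subset\mathbb R$ is locally finite and the $m_w\neq0$ take finitely many values. Suppose that $\mu^{ft}$ is a measure with $|\mu^{ft}|([-R,R])=O(R)$. Then each set $\{w\in\Lambda:m_w=m\}$ differs by a finite set from a finite union of progressions $a\mathbb Z+a'$.

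*Skolem-Mahler-Lech; see Lech (1953).* Let $\lambda_1,\dots,\lambda_r$ be non-zero complex numbers, no ratio of two of which is a root of unity. If $a_1,\dots,a_r$ are not all zero, then $\sum_ia_i\lambda_i^j=0$ for only finitely many $j\in\mathbb Z$.

The implication (ii)⇒(i) is trivial.

*(iii)⇒(ii).* Rescale so that $\omega=1$. On $\mathbb R/2\pi\mathbb Z$, let $\mu$ be the convolution of the measures $\delta_0-\delta_{2\pi/p}$ over the primes $p$ dividing $q$. The subset sums of the numbers $1/p$ are distinct modulo one, so $\mu$ has masses $\pm1$. Its $k$th Fourier coefficient vanishes unless $k$ is coprime to $q$.

Let $\psi_0$ be a smooth bump whose support is shorter than the gaps between the atoms of $\mu$. Let $f$ and $\tilde f$ be the periodic sums of its translates to the positive and to the negative atoms, respectively. For every bounded Borel function $\Phi$,

$$\Phi\circ f-\Phi\circ\tilde f=\mu*\big(\Phi\circ\psi_0-\Phi(0)\big).$$

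The operator $T$ multiplies $e^{ikw}$ by $g^{ft}(k)$, so by (iii) it annihilates this function. Hence $f(x+U_1)$ and $\tilde f(x+U_1)$ have the same law for every $x$, and (ii) follows.

*(i)⇒(iii).* Let $f\ne\tilde f$ be as in (i). Dividing by the characteristic function of the noise, we see that $f(x+U_1)$ and $\tilde f(x+U_1)$ have the same law for almost every $x$. So for each $y$ the function

$$u=1_{\{f>y\}}-1_{\{\tilde f>y\}}$$

satisfies $Tu=0$. For all $y$ in some open interval, $u$ is non-zero on a set of positive measure.

Let $N_R(y)$ count the $w\in[-R,R]$ with $f(w)=y$ or $\tilde f(w)=y$. Banach's indicatrix theorem and the Lipschitz condition give $\int N_R(y)\,dy\le CR$. By Fatou's lemma we can fix $y$ in the above interval with $\liminf_{R\to\infty}N_R(y)/R<\infty$.

Then $u$ is a step function. Its derivative $\mu=u'$ is tempered, with masses in $\{\pm1,\pm2\}$ on a locally finite set. Also $\mu\ne0$, since $T$ annihilates no non-zero constant.

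Because $Tu=0$, the distribution $u^{ft}$ is supported in the symmetric, locally finite set $Z$ (Rudin (1991), Theorem 9.3). A bounded function with one-point spectrum is a multiple of an exponential. So $u=\sum_{z\in Z}a_ze^{izw}$ in the sense of distributions. For $\chi\in L_1(\mathbb R)$ with integral one,

$$a_z=\lim_{R\to\infty}\frac1R\int u(w)e^{-izw}\chi(w/R)\,dw .$$

This is immediate if $\chi^{ft}\in C_c^\infty$, and it extends to all such $\chi$ because $u$ is bounded. Take $\chi=\frac121_{[-1,1]}$ and integrate by parts. We get

$$|za_z|\le\liminf_{R\to\infty}N_R(y)/R\qquad\text{for all }z\in Z.$$

Together with (8), this shows that $\mu^{ft}$ is a measure on $Z$ with $|\mu^{ft}|([-R,R])=O(R)$.

We apply the first cited result. Two progressions meet in a progression or in at most one point. So, by inclusion-exclusion,

$$\mu=\mu_0+\mu_1+\dots+\mu_r,$$

where $\mu_0$ has finite support and $\mu_1,\dots,\mu_r$ are periodic, with integer masses on locally finite sets and pairwise incommensurable periods. The transform of $\mu_0$ is both a continuous function and a discrete measure, so $\mu_0=0$. The spectra of $\mu_1,\dots,\mu_r$ meet only at zero.

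We may assume that $\mu_1\ne0$ and, after rescaling, that its period is $2\pi$. Let it have masses $m_j$ at the points $x_j\in[0,2\pi)$, and put $\Psi(k)=\sum_jm_je^{ikx_j}$. Then $\Psi$ does not vanish identically on $\mathbb Z$, and

$$k\in\mathbb Z\setminus\{0\},\quad\Psi(k)\ne0\quad\Longrightarrow\quad k\in Z . \tag{17}$$

Group the $x_j$ into classes modulo $2\pi\mathbb Q$, with representatives $z_1,\dots,z_e$. Choose an integer $N\geq1$ such that all differences within a class are multiples of $2\pi/N$, and put $\zeta=e^{2\pi i/N}$. Then

$$\Psi(k)=\sum_{l=1}^ee^{ikz_l}\,G_l(\zeta^k),$$

where the $G_l$ are polynomials with integer coefficients.

Some $G_l$ is non-zero at some power of $\zeta$. Let $q_0$ be the order of that power, and write $N=q_0N'$. Cyclotomic polynomials are irreducible, so this $G_l$ is non-zero at every primitive $q_0$th root of unity. That is, $G_l(\zeta^{N'k})\ne0$ for all $k$ coprime to $q_0$.

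Fix such a $k$. The sequence $j\mapsto\Psi(N'(k+q_0j))$ is a non-trivial linear combination of the $j$th powers of $e^{iNz_1},\dots,e^{iNz_e}$. No ratio of two of these numbers is a root of unity. By the second cited result, the sequence has only finitely many zeros.

There are finitely many residues modulo $q_0$. So (17) gives $N'k\in Z$ for all but finitely many $k$ coprime to $q_0$. Choose a prime $p$ which does not divide $q_0$ and exceeds the absolute values of all the exceptions. Then (iii) holds with $\omega=N'p$ and $q=2q_0$. ∎
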